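\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbf{R}}
\def\C{\mathbf{C}}
\def\Z{\mathbf{Z}}
\def\Pp{\mathbf{P}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\ba{\mathbf{a}}
\def\tO{\widetilde{O}}

\title{On the exact asymptotics of the distribution of the number of internal
equilibria in random evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$ as $d\to\infty$, the probability that a
$d$-player two-strategy random evolutionary game has exactly $m$ internal
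equilibria, uniformly in $0\le m\le M\sqrt d$ for every fixed $M$. The payoff
differences are assumed to be i.i.d., with an even density bounded by a Gaussian
function; this covers normal and uniform payoffs. The formula involves three
analytic functions, which are defined by limits. The exponential rate is the same
for all these laws, but the probabilities are not: they contain a power of $d$
whose exponent is proportional to the excess kurtosis. The proof combines transfer
operators with an Edgeworth expansion that remains accurate on rare events.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Internal equilibria of the replicator dynamics are the rest points at which
strategies coexist. When the payoffs are random, the law of their number describes
how much coexistence a game of a given size is likely to allow \cite{GT10,HTG12}.
With $d$ players and two strategies, they correspond to the positive roots of
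\begin{equation}\label{eq:P}
\sum_{k=0}^{d-1}\beta_k\binom{d-1}{k}y^k,
\end{equation}
where the $\beta_k$ are differences of payoffs. Let $p_m$ be the probability that
there are exactly $m$ such roots.

Duong, Tran and Han \cite{DTH} expressed $p_m$ as a sum of $(d-1)$-dimensional
integrals in three cases: the $\beta_k$ are normal, uniform, or differences of
uniform variables. They evaluated these integrals for $d\le5$ and derived general
bounds from Descartes' rule of signs. For large $d$ they suggested the mean-field
formula
\begin{equation}\label{eq:MF}
p_m\approx e^{-E}E^m/m!,\qquad E=\sqrt{2d-1}/2,
\end{equation}
and left open how accurate it is. This leads to the following question.
\begin{center}
\textit{What is $p_m$ when $d$ is large, and how does it depend on the law of the
payoffs?}
\end{center}

For normal payoffs, Can, Duong and Pham proved that $\log p_0\sim-\pi b_*\sqrt d$,
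where $b_*$ is a persistence exponent \cite{CDP19}, and found the asymptotics of
the mean \cite{CDP22}. Both papers list limit theorems and universality as open
problems. For the related Weyl and elliptic polynomials of degree $n$, Schehr and
Majumdar \cite{SM08} predicted that the logarithm of the probability of $m$ real
roots is $\sqrt n$ times a function of $m/\sqrt n$. Rigorous results for such
ensembles include persistence exponents \cite{DM15}, concentration inequalities
\cite{ANW24}, non-universal corrections to the mean \cite{ANW25} and a central
limit theorem for general coefficients \cite{AN26}. These results do not determine
the individual probabilities up to a factor $1+o(1)$, which is our aim for
\eqref{eq:P}.

\subsection{Summary of main results}
We make the following assumption throughout.
\begin{itemize}
\item[(H)] The $\beta_k$ are i.i.d.\ with variance $1$. Their law does not depend
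on $d$ and has an even density bounded by $C_0e^{-c_0x^2}$ for some $C_0,c_0>0$.
\end{itemize}
The value of the variance is only a normalisation. After rescaling, (H) holds
whenever the payoffs themselves are i.i.d.\ with a density bounded by a Gaussian
function. Let $\kappa=\E\beta_0^4-3$ be the excess kurtosis. The three cases of
\cite{DTH} satisfy (H), with $\kappa=0$, $-6/5$ and $-3/5$ respectively.

Let $X$ be the centred stationary Gaussian process with covariance $e^{-(u-v)^2}$,
and let $N_\ell$ be its number of zeros in an interval of length $\ell$. Our first
result concerns $G_d(z)=\sum_mp_mz^m$.

\begin{theorem}[The generating function]\label{thm:G}
There are real analytic functions $\Lambda,\Gamma$ on $[0,\infty)$, independent of
the law of the payoffs, with the following property. For every law satisfying
{\rm(H)} there are a complex neighbourhood $\mathcal U$ of $[0,\infty)$, to which
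$\Lambda$ and $\Gamma$ extend, and a zero-free analytic function $A$ on
$\mathcal U$, positive on $[0,\infty)$, such that as $d\to\infty$
\begin{equation}\label{eq:G}
G_d(z)=(1+o(1))\,A(z)\,d^{\kappa\Gamma(z)}\,e^{\sqrt d\,\Lambda(z)}
\end{equation}
locally uniformly in $\mathcal U$. Moreover:
\begin{enumerate}[(a)]
\item $\Lambda(r)=\frac\pi2\lim_{\ell\to\infty}\ell^{-1}\log\E r^{N_\ell}$ for
$r\ge0$;
\item $r\mapsto r\Lambda'(r)$ is a bijection of $[0,\infty)$ with strictly
positive derivative;
\item $\Lambda(1)=\Gamma(1)=0$, $A(1)=1$, $\Lambda'(1)=1/\sqrt2$ and
$\Gamma'(1)=-1/(32\pi^{3/2})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The distribution of the number of internal equilibria]\label{thm:p}
Assume {\rm(H)} and fix $M>0$. Let $r\ge0$ solve $r\Lambda'(r)=m/\sqrt d$. Then as
$d\to\infty$, uniformly in $0\le m\le M\sqrt d$,
\begin{equation}\label{eq:p}
p_m=(1+o(1))\,
\frac{A(r)\,d^{\kappa\Gamma(r)}}{\sqrt{1+r\Lambda''(r)/\Lambda'(r)}}\;
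e^{\sqrt d\,\Lambda(r)-m}\;\frac{\big(\sqrt d\,\Lambda'(r)\big)^m}{m!}.
\end{equation}
\end{theorem}

For $M>1/\sqrt2$, the values $m>M\sqrt d$ have total probability
$O(e^{-c\sqrt d})$, by \eqref{eq:G} and Markov's inequality. If $\Lambda$ were
affine and $Ad^{\kappa\Gamma}$ were $1$, then \eqref{eq:p} would be the Poisson
law of mean $\sqrt{d/2}$. Thus \eqref{eq:p} is the correct form of \eqref{eq:MF}.

\begin{corollary}\label{cor}
Under {\rm(H)} the following assertions hold as $d\to\infty$.
\begin{enumerate}[1)]
\item If $m=o(d^{1/4})$, and in particular if $m=0$, then
\[
p_m\sim A(0)\,d^{\kappa\Gamma(0)}e^{\Lambda(0)\sqrt d}\,
\frac{(\Lambda'(0)\sqrt d)^m}{m!}.
\]
\item Let $v=\Lambda'(1)+\Lambda''(1)>0$. If $m=\sqrt{d/2}+o(d^{1/3})$, then
\[
p_m\sim\frac1{\sqrt{2\pi v}\,d^{1/4}}
\exp\Big(-\frac{(m-\sqrt{d/2})^2}{2v\sqrt d}\Big).
\]
\item Let $m=\lfloor x\sqrt d\rfloor$ with $x\ge0$ fixed, and let
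$r\Lambda'(r)=x$. For two laws with excess kurtoses $\kappa$ and $\kappa'$, the
ratio of the two values of $p_m$ is asymptotic to a positive constant times
$d^{(\kappa-\kappa')\Gamma(r)}$. Outside a discrete set of $x$ we have
$\Gamma(r)\ne0$.
\end{enumerate}
\end{corollary}

So the three cases of \cite{DTH} agree in the centre of the distribution and have
the same exponential rate throughout the range $m=O(\sqrt d)$, but away from the
centre they differ in general by powers of $d$. Assertion 1) sharpens the theorem
of \cite{CDP19}, with $\Lambda(0)=-\pi b_*$, and extends it to non-normal payoffs.

The main step is to show that the generating function of the number of equilibria
in a long interval almost factorises, for $z$ near any point of $[0,\infty)$. The
underlying process is analytic and has no Markov property, and at $z=0$ the weight
is a hard constraint. We compare two scales. Cutting the dependence at distance
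$R$ costs $e^{-cR^2}$, whereas a suitably truncated model mixes at a rate of at
least $e^{-CR^{3/2}}$. For large $R$ the true model is therefore a small
perturbation of the truncated one.

Several ingredients are borrowed. The quantity $\E z^N$ is the partial survival
probability of Majumdar and Bray \cite{MB98}, which was applied to polynomials in
\cite{SM08}. Jensen's formula is used to obtain exponential moments of zero counts
in \cite{BDFZ}. Our decomposition into irreducible pieces is in the spirit of
Ornstein--Zernike theory \cite{CIV03}, and the treatment of products of nearly rank
one operators resembles the avalanche principle \cite{GS01}. The passage from
\eqref{eq:G} to \eqref{eq:p} is a saddle point argument of the kind found in
\cite{FMN16}.

\subsection{Organisation of the paper}
Section~\ref{sec:rep} recalls the model and collects basic estimates. The
factorisation is proved in Section~\ref{sec:fac}, and the dependence on the law is
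computed in Section~\ref{sec:edge}. Section~\ref{sec:dist} contains the proofs of
the main results. We return to the mean-field formula in Section~\ref{sec:disc}.

\section{Replicator dynamics and basic estimates}\label{sec:rep}
\subsection{Replicator dynamics}
Put $n=d-1$. Let $a_k$ and $b_k$ be the payoffs of strategies A and B against $n$
co-players of whom $k$ use A, and let $\beta_k=a_k-b_k$. The frequency $x$ of A
evolves by
\[
\dot x=x(1-x)\sum_{k=0}^n\beta_k\binom nkx^k(1-x)^{n-k}.
\]
As in \cite{CDP19}, we use an angular variable. Let $T=\pi\sqrt n/2$ and
\[
x(t)=\sin^2(t/\sqrt n),\qquad B_k(t)=\binom nkx(t)^k(1-x(t))^{n-k}.
\]
Define $t_k\in[0,T]$ by $x(t_k)=k/n$. For an interval $J\subset\R$ put
$f_J=\sum_{k:\,t_k\in J}\beta_kB_k$, and put $f=f_\R$. Write $N(h;I)$ for the
number of zeros of $h$ in $I$. For compact intervals $I\subset[0,T]$ set
\[
Z_I(z)=\E z^{N(f;I)}\qquad(0^0=1).
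\]
Then $G_d=Z_{[0,T]}$.

On $[0,T]$ let $\sigma=\sqrt{nx(1-x)}$, $s=\log\frac x{1-x}$ and
$\rho(t)=1+\min(t,T-t)$. We have
\begin{equation}\label{eq:geom}
\tfrac2\pi(\rho-1)\le\sigma\le\rho-1,\quad|\sigma'|\le1,\quad(nx)'=2\sigma,\quad
s'=\frac2\sigma,\quad B_k=\binom nk(1-x)^ne^{ks}.
\end{equation}
In particular, at most $C\rho(t)$ of the $t_k$ lie within distance $1$ of $t$.
Also $\rho(t')\le\rho(t)(1+|t-t'|)$. Here and below, positive constants $c,C$ may
depend on the law and on parameters that have been fixed, but never on $n$.

\subsection{Basic estimates}
We use two known results on independent real random variables. The first is Harris'
inequality \cite{Ha60}: increasing events are positively correlated. The second is
\cite[Theorem 1.1]{RV15}, which after a linear change of variables reads as
follows.
\begin{itemize}
\item[(RV)] If a random vector $Y$ has independent coordinates with densities
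bounded by $K$, and $\mathsf B$ is a matrix with $q$ rows and rank $q$, then
$\mathsf BY$ has a density bounded by
$(CK)^q\det(\mathsf B\mathsf B^{\mathsf T})^{-1/2}$, where $C$ is absolute.
\end{itemize}

\begin{lemma}\label{lem:kernel}
For $t\in[0,T]$, $w\in\C$ and $\Delta\ge0$,
\[
B_k(t)\le\frac C{\rho(t)},\qquad\sum_kB_k(t)^2\ge\frac c{\rho(t)},\qquad
\sum_{|t_k-t|\ge\Delta}|B_k(t+w)|^2\le\frac C{\rho(t)}e^{6|w|^2-\Delta^2/2}.
\]
\end{lemma}
\begin{proof}
Stirling's formula gives $B_k(t_k)\le C/\rho(t_k)$. With $p=k/n$, the weighted
AM--GM inequality gives
\[
\frac{B_k(t)}{B_k(t_k)}\le\big(\sqrt{xp}+\sqrt{(1-x)(1-p)}\big)^{2n}
=\cos^{2n}\frac{t-t_k}{\sqrt n}\le e^{-(t-t_k)^2}.
\]
Let $\theta=(t+w)/\sqrt n$. Since
$|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)$, we have
$|B_k(t+w)|=\cosh^n(2\operatorname{Im}\theta)B_k(t')$ with
$t'=\sqrt n\arctan|\tan\theta|$. The gradient of
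$\theta\mapsto\arctan|\tan\theta|$ has norm
$1/\cosh(2\operatorname{Im}\theta)\le1$, so $|t'-t|\le|w|$. Hence
\[
|B_k(t+w)|\le C\rho(t_k)^{-1}e^{3|w|^2-(t-t_k)^2/2}.
\]
This gives the first bound, and the third follows by grouping the $t_k$ into unit
intervals. By Chebyshev's inequality, the weights $B_k(t)$ give mass at least $3/4$
to a set of at most $4\sigma(t)+1$ indices. The Cauchy--Schwarz inequality now
gives the second bound.
\end{proof}

By (H) the $\beta_k$ are centred and subgaussian. Let $\|\cdot\|_{\rm sg}$ be the
subgaussian norm. If $|t_k-t|\ge\Delta$ for all $k\in S$, then
Lemma~\ref{lem:kernel} and Cauchy's formula on $|w|=2\varrho$ give
\begin{equation}\label{eq:sup}
\Big\|\sup_{|w|\le\varrho}\Big|\sum_{k\in S}\beta_kB_k(t+w)\Big|\Big\|_{\rm sg}
\le C_\varrho\,\rho(t)^{-1/2}e^{-\Delta^2/4}.
\end{equation}
The same bound holds for the first two derivatives.

\begin{lemma}\label{lem:gram}
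There is $R_0$ such that, if $t\in[0,T]$ and $J\supset[t-R_0,t+R_0]$, then
$\sqrt{\rho(t)}f_J(t)$ has variance at least $c$, and the covariance matrix of
$\sqrt{\rho(t)}(f_J(t),f_J'(t))$ has determinant at least $c\min(1,\sigma(t)^2)$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:kernel}. For the second we may assume
$0<t\le T/2$. Since $B_k'=2B_k(k-nx)/\sigma$, the determinant is
$4\rho^2\sigma^{-2}\sum_{k<l}B_k^2B_l^2(k-l)^2$, the sum being over
$t_k,t_l\in J$. The probability distribution proportional to these $B_k^2$ has
atoms at most $C/\rho$. So its variance is at least $c\rho^2$ once $\rho$ exceeds
some constant, which proves the claim in that case. Otherwise $t$ is bounded, and
after enlarging $R_0$ we can keep the term $k=0$, $l=1$. Here
$B_0\ge e^{-2t^2}$ and $B_1\ge\sigma^2B_0$.
\end{proof}

From now on $I\subset[0,T]$ has length $|I|\ge1$. We call $J$ \emph{admissible}
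for $I$ if it contains the $R_0$-neighbourhood of $I$.

\begin{lemma}\label{lem:basic}
Let $J$ be admissible for $I$.
\begin{enumerate}[(a)]
\item For every $\lambda>0$, $\E e^{\lambda N(f_J;I)}\le e^{C_\lambda|I|}$.
\item Let $0<\delta\le1$. Outside an event of probability at most
$C|I|\delta^{1/3}$, every $h\in C^1(I)$ with
$\sqrt\rho\,(|h-f_J|+|h'-f_J'|)<\delta$ on $I$ satisfies $N(h;I)=N(f_J;I)$.
\item If $J'$ is also admissible and agrees with $J$ within distance $\Delta$ of
$I$, then $\Pp(N(f_J;I)\ne N(f_{J'};I))\le C|I|e^{-c\Delta^2}$.
\item $\Pp(f_J>0\text{ on }I)\ge e^{-C|I|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $y_1,\dots,y_q\in I$, with $q\le2|I|$, spaced by a large constant
$\Delta_0$ and such that every point of $I$ is within $\Delta_0$ of one of them.
Put $Y_i=\sqrt{\rho(y_i)}f_J(y_i)$. These variables have variances at least $c$
and, by Lemma~\ref{lem:kernel}, covariances at most $Ce^{-c(y_i-y_j)^2}$. For
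large $\Delta_0$ the eigenvalues of their covariance matrix are therefore bounded
below. By (RV), any $q'$ of them have joint density at most $C^{q'}$. Hence
\[
\E\prod_i|Y_i|^{-1/2}\le\E\prod_i\big(1+|Y_i|^{-1/2}1_{|Y_i|\le1}\big)\le C^q.
\]
Let $S_i$ be the supremum of $\sqrt{\rho(y_i)}|f_J(y_i+w)|$ over
$|w|\le\Delta_0e^{4\lambda}$. Jensen's formula gives
$e^{\lambda N(f_J;I)}\le\prod_i(S_i/|Y_i|)^{1/4}$. Define $S_{il}$ in the same way
with $J\cap[l,l+1)$ in place of $J$, for $l\in\Z$. The variables
$V_l=\sum_iS_{il}$ are independent. By \eqref{eq:sup}, their subgaussian norms are
at most $C_\lambda$ and have sum at most $C_\lambda q$. Thus
$\E\prod_iS_i^{1/2}\le\prod_l\E e^{V_l}\le e^{C_\lambda q}$, and the
Cauchy--Schwarz inequality gives (a).

(b) We may assume that $\delta$ is small. Divide $I$ into intervals $I'$ with
$1/2\le|I'|\le1$, and put $Y=(\min_{I'}\rho)^{1/2}f_J$. Suppose that
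$|Y|\ge\delta$ at the endpoints of $I'$ and that $\max(|Y|,|Y'|)\ge\delta$ on
$I'$. Then every function on the segment from $f_J$ to $h$ has only simple zeros
in $I'$ and none at the endpoints, so the number of zeros is constant along the
segment.

The endpoint condition fails with probability at most $C\delta$. By
\eqref{eq:sup}, we have $|Y'|+|Y''|\le\delta^{-1/4}$ on $I'$ outside an event of
probability $C\delta$. Take a grid in $I'$ of mesh $\delta$, omitting the points
within $\delta$ of $0$ or $T$. If the second condition fails, then
$|Y|,|Y'|\le C\delta^{3/4}$ at some grid point. By Lemma~\ref{lem:gram} and (RV),
this has probability at most
$C\sum\delta^{3/2}/\min(1,\sigma)\le C\delta^{1/2}\log(1/\delta)$, the sum being
over the grid.

(c) Apply (b) with $\delta=e^{-\Delta^2/8}$, and use \eqref{eq:sup} and Markov's
inequality.

(d) On a subinterval of length at most $\varepsilon$ starting at $t$, the
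oscillation of $\sqrt{\rho(t)}f_J$ has mean at most $C\varepsilon$. Its value at
$t$ is symmetric with bounded density. So $f_J$ is positive on the subinterval with
probability at least $1/2-C\sqrt\varepsilon\ge1/4$, for a small fixed
$\varepsilon$. These events are increasing in the $\beta_k$, and Harris'
inequality applies.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $w_k\ge0$ be not all zero and supported on $L_1$ consecutive integers. Then
$\sum_kw_k\beta_ke^{ks}$ is positive for all $s$ in a given interval of length
$L_2$ with probability at least $\exp(-C(1+\sqrt{L_1L_2}))$.
\end{lemma}
\begin{proof}
Let $\gamma(s)$ be the unit vector proportional to $(w_ke^{ks})_k$. Then
$|\gamma'|^2=\frac12\frac d{ds}\sum_kk\gamma_k^2$, so the curve $\gamma$ has
length at most $\sqrt{L_1L_2}$. On an arc of length $\varepsilon$ the oscillation
of $\sum_k\beta_k\gamma_k$ has mean at most $\varepsilon$. Conclude as in
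Lemma~\ref{lem:basic}(d).
\end{proof}

\section{Factorisation of the generating function}\label{sec:fac}
The aim of this section is the following result. Its constants do not depend on
$n$.

\begin{proposition}\label{prop:fac}
Let $r\ge0$. There are a disc $U$ centred at $r$ and constants
$\ell_0,\gamma,c,C>0$ such that the following assertions hold for
$I=[a,b]\subset[0,T]$ with $|I|\ge\ell_0$.
\begin{enumerate}[(i)]
\item $e^{-C|I|}\le|Z_I(z)|\le e^{C|I|}$ for $z\in U$.
\item If $I\subset[a',b']\subset[a-1,b+1]\cap[0,T]$, then on $U$
\[
\Big|\frac{Z_{[a',b']}Z_{[a,b]}}{Z_{[a',b]}Z_{[a,b']}}-1\Big|\le Ce^{-\gamma|I|}.
\]
\item If $r>0$ and $0<|\theta|\le\pi$, then $|Z_I(z)|\le Ce^{-c|I|}Z_I(|z|)$ in a
neighbourhood of $re^{\ii\theta}$. Here the neighbourhood and the constants may
also depend on $\theta$.
\item $Z_I'(0)\ge c|I|Z_I(0)$.
\end{enumerate}
\end{proposition}

\subsection{Transfer operators}
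Fix $r$ and let $R$ be large. In the estimates involving $R$, the constants $c,C$
do not depend on $R$. Choose $a=\tau_0<\dots<\tau_L=b$ with
$R\le\tau_{j+1}-\tau_j\le3R$. Partition $\R$ into consecutive intervals
$J_0,\dots,J_L$ with $J_j\supset(\tau_j-R/2,\tau_j+R/2)$. We call
$\omega_j=(\beta_k:t_k\in J_j)$ the $j$th \emph{block} and
$I_j=[\tau_j,\tau_{j+1}]$ the $j$th \emph{cell}. Put $f_j=f_{J_j}$ and, for $i<j$,
\[
F_{ij}=z^{N(f_i+\dots+f_j;[\tau_i,\tau_j])}.
\]
Thus $Z_I=\E F_{0L}$. For $S=\{j_1<\dots<j_p\}\subset\{i+1,\dots,j-1\}$ let
$F_{ij}^S=F_{ij_1}F_{j_1j_2}\cdots F_{j_pj}$, and define
\[
K_{ij}=\sum_S(-1)^{|S|}F^S_{ij}.
\]
By inclusion--exclusion,
\begin{equation}\label{eq:mobius}
F_{ij}=\sum_SK_{ij_1}K_{j_1j_2}\cdots K_{j_pj}.
\end{equation}

\begin{lemma}\label{lem:K}
For $|z|\le r+1$ and large $R$, we have $\|K_{j,j+1}\|_2\le e^{CR}$, and
$\|K_{ij}\|_2\le e^{-c_1R^2(j-i)}$ for $j-i\ge2$, where $c_1>0$.
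\end{lemma}
\begin{proof}
The odd-numbered factors of $F^S_{ij}$ are independent, and so are the
even-numbered ones. Lemma~\ref{lem:basic}(a) and the Cauchy--Schwarz inequality
give $\|F^S_{ij}\|_4\le e^{CR(j-i)}$. So $\|K_{ij}\|_4\le e^{CR(j-i)}$, and it
suffices to prove that $\Pp(K_{ij}\ne0)\le e^{-cR^2(j-i)}$ when $j-i\ge2$.

For an interval of integers $V\subset[0,L]$ containing $l$ and $l+1$, put
$N_l(V)=N(\sum_{v\in V}f_v;I_l)$. Let $W_{l,p}=[l-p,l+1+p]\cap\Z$. For $p\ge1$ let
$\mathcal B_{l,p}$ be the event that $N_l(V)\ne N_l(V\cap W_{l,p-1})$ for some
such $V\subset W_{l,p}$. It depends only on the blocks in $W_{l,p}$. By
Lemma~\ref{lem:basic}(c) with $\Delta=(p-\frac12)R$, its probability is at most
$e^{-cR^2\#W_{l,p}}$. If no $\mathcal B_{l,p'}$ with $p'>p$ occurs, then
$N_l(V)=N_l(V\cap W_{l,p})$ for every $V$.

Suppose that $K_{ij}\ne0$ and $i<v<j$. Then $F_{ij}^S\ne F_{ij}^{S\cup\{v\}}$ for
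some $S\not\ni v$. Almost surely no zero lies at an endpoint of a cell. So the
count in some cell $l\in[i,j)$ changes when the blocks beyond $v$, as seen from
that cell, are removed. Hence some $\mathcal B_{l,p}$ with $v\pm1\in W_{l,p}$
occurs. The sets $W_{l,p}$ of the events that occur therefore cover
$\{i,\dots,j\}$, and some disjoint subfamily has total cardinality at least
$(j-i)/2$. Events with disjoint sets are independent. Summing over the possible
subfamilies gives
\[
\Pp(K_{ij}\ne0)\le e^{-cR^2(j-i)/4}\prod_{i\le l<j}\prod_{p\ge1}
\big(1+e^{-cR^2\#W_{l,p}/2}\big)\le2^{j-i}e^{-cR^2(j-i)/4}.\qedhere
\]
\end{proof}

Let $\cH_j$ be the space of \emph{even} square integrable complex functions of
$\omega_j$, with the bilinear pairing $\langle g,g'\rangle=\E gg'$. Let $\one$ be
the constant function. Since $K_{ij}$ is unchanged when all coefficients change
sign, and their law is symmetric,
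\[
\cK_{ij}g=\E[K_{ij}\,g(\omega_j)\mid\omega_i]
\]
defines an operator $\cH_j\to\cH_i$. Its norm is at most $\|K_{ij}\|_2$. With
$\alpha=e^{-c_1R^2/2}$, define
$M_j:\cH_{j+1}\oplus\dots\oplus\cH_L\to\cH_j\oplus\dots\oplus\cH_L$ by
\[
M_j(g_{j+1},\dots,g_L)=\Big(\sum_{l>j}\alpha^{j+1-l}\cK_{jl}g_l,\ \alpha g_{j+1},
\dots,\alpha g_L\Big).
\]
If $g_L=\one$ and $g_j=\sum_{l>j}\cK_{jl}g_l$, then
$M_j\cdots M_{L-1}\one=(g_j,\alpha g_{j+1},\alpha^2g_{j+2},\dots)$. We identify
$\cH_j$ with the first summand. By \eqref{eq:mobius} and Lemma~\ref{lem:K},
\begin{equation}\label{eq:M}
Z_I=\langle\one,M_0\cdots M_{L-1}\one\rangle,\qquad
\|M_j-\cK_{j,j+1}\|\le2\alpha\quad\text{for }|z|\le r+1.
\end{equation}

\subsection{A nearest-neighbour model}
Put $n_j=N(f_j+f_{j+1};I_j)$, so that $K_{j,j+1}=z^{n_j}$. We need three families
of events. The first is
\[
\mathcal N_j=\{|f_{j+1}(\tau_j)|\ge|f_j(\tau_j)|\}\cup
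\{|f_j(\tau_{j+1})|\ge|f_{j+1}(\tau_{j+1})|\}.
\]
By \eqref{eq:sup}, Lemma~\ref{lem:gram} and (RV), $\Pp(\mathcal N_j)\le e^{-cR^2}$.
The second is
\[
E_j=\{f_j+f_{j+1}>0\text{ on }I_j,\ f_j(\tau_j)>0,\ f_{j+1}(\tau_{j+1})>0\}.
\]
It is increasing, and $\Pp(E_j)\ge e^{-CR}$ by Lemma~\ref{lem:basic}(d) and
Harris' inequality. We write $E_{ij}=\bigcap_{i\le l<j}E_l$, an empty intersection
being the whole space.

For the third, let $1\le j\le L-2$, and let $k_*$ be the half-integer separating
the indices of blocks $j$ and $j+1$. Let $\mathcal G_j'$ be the event that $f_j$
and $\sum_{t_k\in J_j}|k-k_*|\beta_kB_k$ are both positive on $I_j$. Define
$\mathcal G_j''$ in the same way with block $j+1$, again on $I_j$, and let
$\mathcal G_j=\mathcal G_j'\cap\mathcal G_j''\subset E_j$. These events are
increasing. The cell $I_j$ is at distance at least $R$ from $0$ and $T$. So by
\eqref{eq:geom}, each of the two blocks has at most $CR\rho(\tau_j)$ indices and
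$|s(I_j)|\le CR/\rho(\tau_j)$. Lemma~\ref{lem:pos} and Harris' inequality give
$\Pp(\mathcal G_j)\ge e^{-CR}$.

On $\mathcal G_j$, after division by $(1-x)^ne^{k_*s}$, the function $f_j$ is
positive and strictly decreasing on $I_j$, while $f_{j+1}$ is positive and
strictly increasing. Consequently,
\begin{equation}\label{eq:wall}
N(f_j+f_{j+1};I_j)=0\quad\text{and}\quad N(f_j-f_{j+1};I_j)=1
\qquad\text{on }\mathcal G_j\setminus\mathcal N_j.
\end{equation}

Now define
\[
Q_j=r^{\min(n_j,R^{3/2})}\ \text{ if }r>0,\qquad
Q_j=1_{E_j}+1_{-E_j}\ \text{ if }r=0,\qquad Q_j^\theta=Q_je^{\ii\theta n_j}.
\]
We use the same symbols for the associated operators $\cH_{j+1}\to\cH_j$. Put
$Q_{ij}=Q_i\cdots Q_{j-1}$, and define $Q^\theta_{ij}$ similarly. Let
\[
q_{ij}=\langle\one,Q_{ij}\one\rangle,\qquad u_{ij}=Q_{ij}\one/q_{ij},\qquad
v_{ij}=Q_{ij}^{\mathsf T}\one/q_{ij},
\]
and let $u\otimes v$ denote the operator $g\mapsto\langle v,g\rangle u$.

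\begin{lemma}\label{lem:ref}
There is $C_1$ such that, for large $R$, for $D=\exp(C_1R^{3/2})$ and for $i<j<l$:
\begin{enumerate}[(a)]
\item $q_{j,j+1}\ge1/D$, $\ 1/D\le q_{il}/(q_{ij}q_{jl})\le D$, and
$\|Q_{ij}\|\le Dq_{ij}$;
\item $\|Q_{ij}/q_{ij}-u_{ij}\otimes v_{ij}\|\le De^{-(j-i)/D}$;
\item if $r>0$ and $|\theta|\le\pi$, then
$\|Q^\theta_{ij}\|\le De^{-\theta^2(j-i)/D}q_{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathsf k(x,y)$ be an integral kernel of $Q_{ij}$, with supremum
$\|\mathsf k\|_\infty$. For (b) it is enough to estimate
\[
\mathcal D=\mathsf k(x,y)\mathsf k(x',y')-\mathsf k(x,y')\mathsf k(x',y),
\]
because its mean over $x',y'$ is
$q_{ij}^2\big(\mathsf k(x,y)/q_{ij}-u_{ij}(x)v_{ij}(y)\big)$. Each product in
$\mathcal D$ is an expectation over two independent copies of the intermediate
blocks. Fix $P=\lfloor(j-i-1)/2\rfloor$ disjoint pairs $\{p,p+1\}$ strictly
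between $i$ and $j$.

\emph{The case $r>0$.} We have $\delta\le Q_p\le1/\delta$ with
$\delta=e^{-CR^{3/2}}$. So any two values of
$\mathsf k(x,y)=\E[\prod_{i\le p<j}Q_p\mid\omega_i=x,\omega_j=y]$ have ratio at
most $\delta^{-4}$, which gives (a).

Write the product $Q_pQ_p'$ of the weights of the two copies as $\delta^2$ plus a
nonnegative remainder, which is at most $(1-\delta^4)Q_pQ_p'$. Expand the product
over $p$. A term containing a factor $\delta^2$ contributes a function of $(x,x')$
times a symmetric function of $(y,y')$, so it cancels in $\mathcal D$. Hence
$|\mathcal D|\le(1-\delta^4)^{j-i}\|\mathsf k\|_\infty^2$, which gives (b).

On even functions the kernel $Q_p^\theta(x,y)$ can be replaced by
$\bar Q^\theta_p=\frac12\big(Q_p^\theta(x,y)+Q_p^\theta(x,-y)\big)$. Always
$|\bar Q_p^\theta|\le\bar Q_p^0$. By \eqref{eq:wall}, on
$\mathcal G_p\setminus\mathcal N_p$ we have
$|\bar Q_p^\theta|=\frac12|1+re^{\ii\theta}|\le(1-c\theta^2)\bar Q_p^0$. Consider
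the measure weighted by $\prod\bar Q^0_p$. Given all blocks other than $p$ and
$p+1$, it gives this event probability at least $\delta^6e^{-CR}$. Applying this to
the $P$ pairs in turn gains a factor $(1-c\theta^2\delta^6e^{-CR})^P$, which
proves (c).

\emph{The case $r=0$.} The events $E_p$ and $-E_{p+1}$ are disjoint. So
$\prod_{i\le p<j}Q_p=1_{E_{ij}}+1_{-E_{ij}}$ and $q_{ij}=2\Pp(E_{ij})$. Identify
$\cH_p$ with the functions on $\{f_p(\tau_p)>0\}$, equipped with the conditional
law. Then $\mathsf k(x,y)=\frac12\Pp(E_{ij}\mid\omega_i=x,\omega_j=y)$. Harris'
inequality and independence give
\[
\Pp(E_{ij})\Pp(E_{jl})\le\Pp(E_{il})\le\Pp(E_{i,j-1})\Pp(E_{jl})
\le e^{CR}\Pp(E_{ij})\Pp(E_{jl}),
\]
and likewise $\|\mathsf k\|_\infty\le\Pp(E_{i+1,j-1})\le e^{CR}q_{ij}$. This
proves (a).

Suppose that both copies lie in $E_{ij}$, and that for one of the $P$ pairs both
lie in $\mathcal G_p$. At the first such $p$, exchange the two copies from block
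$p+1$ onwards. Since $\mathcal G_p$ is a product event contained in $E_p$, both
copies remain in $E_{ij}$. This map preserves the measure and the first such $p$,
and it exchanges $y$ and $y'$. So these configurations cancel in $\mathcal D$. The
event that there is no such pair is decreasing and has probability at most
$(1-e^{-CR})^P$. Harris' inequality now gives
$|\mathcal D|\le(1-e^{-CR})^P\|\mathsf k\|^2_\infty$, which proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fac}}
Call a quantity \emph{negligible} if for every $p$ it is $O(D^{-p})$ as
$R\to\infty$, uniformly in $n$ and in the partition. Then
$\|K_{j,j+1}(re^{\ii\theta})-Q_j^\theta\|_2$ is negligible. Indeed, for $r>0$ it
is at most $\exp(C_\lambda R-\lambda R^{3/2})$ for every $\lambda$, by
Lemma~\ref{lem:basic}(a). For $r=0$ the two indicators agree outside
$\mathcal N_j$. By Lemma~\ref{lem:K}, Cauchy's estimate and \eqref{eq:M},
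\begin{equation}\label{eq:close}
\|M_j(z)-Q_j^\theta\|\le\varepsilon_1\quad\text{for }|z-re^{\ii\theta}|\le e^{-R^2},
\end{equation}
where $\varepsilon_1$ is negligible. We take $U=\{|z-r|<e^{-R^2}\}$. The value of
$R$ will be large and fixed, and $\ell_0$ is then chosen large.

Choose $0=i_0<\dots<i_k=L$ with $k\ge3$ and $D^2\le i_s-i_{s-1}\le3D^2$. For fixed
$R$, the number $k$ is comparable to $|I|$. Write $q_s,u_s,v_s$ for the quantities
with indices $(i_{s-1},i_s)$, and put
\[
\cA_s=q_s^{-1}M_{i_{s-1}}\cdots M_{i_s-1},\qquad v_0=\one,\quad u_{k+1}=\one .
\]
Expand $\cA_s$ using \eqref{eq:close}. By Lemma~\ref{lem:ref}, a term with $p$
error factors has norm at most $D(\varepsilon_1D^4)^p$. The sum of the terms with
$p\ge1$ is therefore negligible. For $z\in U$, Lemma~\ref{lem:ref} thus gives a
negligible $\varepsilon$ such that
\begin{equation}\label{eq:rank}
\|\cA_s-u_s\otimes v_s\|\le\varepsilon,\qquad\|u_s\|,\|v_s\|\le D,\qquad
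1/D\le\langle v_s,u_{s+1}\rangle\le D.
\end{equation}

(i) If $\|y\|\le4D^2\varepsilon$, then $|\langle v_s,u_{s+1}+y\rangle|\ge1/(2D)$
and $\|u_{s+1}+y\|\le2D$. Downward induction on $s$ therefore gives
\begin{equation}\label{eq:cone}
\cA_s\cdots\cA_k\one=\mu_s(u_s+y_s),\qquad\|y_s\|\le4D^2\varepsilon,\qquad
|\mu_s|\ge(2D)^{-(k-s+1)}.
\end{equation}
Since $\langle\one,u_1\rangle=1$, we obtain
\begin{equation}\label{eq:lower}
|Z_I(z)|\ge\tfrac12(2D)^{-k}q_1\cdots q_k\qquad(z\in U).
\end{equation}
With Lemma~\ref{lem:ref}(a) this gives the lower bound. The upper bound follows
from Lemma~\ref{lem:basic}(a).

(ii) Use the same blocks and the same $\tau_1,\dots,\tau_{L-1}$ for the four
intervals. The operators $\cK_{jL}$ depend on the right endpoint. To remove this
dependence, include two copies of $\cH_L$ in each direct sum that starts at an
index $j<L$, one for each right endpoint. Let each version of $\cK_{jL}$ act on
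its own copy, and let $M_{L-1}$ write into the copy for the endpoint in use. All
the estimates above remain valid. Now $\cA_1$ and $q_1$ depend only on the choice
of left endpoint, $\cA_k$ and $q_k$ only on the choice of right endpoint, and the
other $\cA_s$ and $q_s$ on neither.

The factors $q_s$ cancel in the ratio. What remains is the $2\times2$ matrix with
entries $\langle\cA_1^{\mathsf T}\one,\cA_2\cdots\cA_{k-1}\cA_k\one\rangle$,
indexed by the two choices. By \eqref{eq:rank}, the second exterior power of
$\cA_s$ has norm at most $3D^2\varepsilon$. So the determinant of this matrix is at
most $(2D^2)^4(3D^2\varepsilon)^{k-2}$ in modulus. By \eqref{eq:lower}, each entry
has modulus at least $\frac12(2D)^{-k}$. Since $12D^4\varepsilon<1/2$ for large
$R$, (ii) follows.

(iii) Let $|z-re^{\ii\theta}|<e^{-R^2}$. The expansion of $\cA_s$ and
Lemma~\ref{lem:ref}(c) give $\|\cA_s(z)\|\le1/(4D)$, if $R$ is large depending on
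$\theta$. Since $|z|\in U$, \eqref{eq:lower} gives $|Z_I(z)|\le2^{1-k}Z_I(|z|)$.
For intervals too short for this choice of $R$, the claim follows by enlarging $C$.

(iv) Take $r=z=0$, so that all quantities are real. By \eqref{eq:M} and Cauchy's
estimate, $M_j'(0)$ differs negligibly from the operator $S_j$ with kernel
$1_{n_j=1}$. Expanding as before, $\cA_s'(0)$ differs negligibly from
\[
\mathcal S_s=q_s^{-1}\sum_{i_{s-1}\le j<i_s}Q_{i_{s-1},j}\,S_j\,Q_{j+1,i_s},
\qquad\|\mathcal S_s\|\le3D^7.
\]
By the product rule, \eqref{eq:cone} and its analogue for the transposes,
\begin{equation}\label{eq:der}
\frac{Z_I'(0)}{Z_I(0)}=\sum_{s=1}^k\Big(
\frac{\langle v_{s-1},\mathcal S_su_{s+1}\rangle}
{\langle v_{s-1},u_s\rangle\langle v_s,u_{s+1}\rangle}+\text{negligible}\Big).
\end{equation}
Each $j$ makes a nonnegative contribution to the numerator. Keep one $j$ in the
middle of the $s$th group. Put $i=i_{\max(s-2,0)}$, $i'=i_{\min(s+1,k)}$ and
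$q_0=q_{k+1}=1$. Change the signs of the blocks after $j$ and use \eqref{eq:wall}
and Harris' inequality. This gives
\begin{align*}
q_{s-1}q_sq_{s+1}\langle v_{s-1},\mathcal S_su_{s+1}\rangle
&\ge\Pp\big(E_{ij}\cap(\mathcal G_j\setminus\mathcal N_j)\cap E_{j+1,i'}\big)\\
&\ge(e^{-CR}-e^{-cR^2})\,\Pp(E_{i,j-1})\Pp(E_{j+2,i'})\ \ge\ q_{ii'}/D.
\end{align*}
So each numerator in \eqref{eq:der} is at least $D^{-3}$, and each summand is at
least $D^{-6}$. This proves (iv).\qed

\medskip
By (i), $\Phi_I=\log Z_I$ has an analytic branch on $U$ that is real at $r$. After
halving the radius of $U$, the Borel--Carath\'eodory inequality gives
\begin{equation}\label{eq:Phi}
|\Phi_I|+|\Phi_I'|\le C|I|\quad\text{on }U.
\end{equation}
Enlarge $\ell_0$, take logarithms in (ii), and sum over steps of length at most one
at both ends. For all $0\le a'\le a<b\le b'\le T$ with $b-a\ge\ell_0$, we obtain
\begin{equation}\label{eq:mix}
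|\Phi_{[a',b']}+\Phi_{[a,b]}-\Phi_{[a',b]}-\Phi_{[a,b']}|\le Ce^{-\gamma(b-a)}
\quad\text{on }U.
\end{equation}

\section{The generating function on short intervals}\label{sec:edge}
We represent the stationary process as
\[
X(u)=\sum_{i\ge0}\xi_i\phi_i(u),\qquad
\phi_i(u)=e^{-u^2}\frac{(\sqrt2u)^i}{\sqrt{i!}},
\]
with independent standard normal $\xi_i$. Put $N_\ell=N(X;[-\ell/2,\ell/2])$ and
$Z^\infty_\ell(z)=\E z^{N_\ell}$. Let $\psi_i$ be the orthonormal Hermite
functions. They satisfy $|\psi_i|\le1$, $\psi_i(-\eta)=(-1)^i\psi_i(\eta)$,
$\sqrt2\psi_i'=\sqrt i\,\psi_{i-1}-\sqrt{i+1}\,\psi_{i+1}$ and
\begin{equation}\label{eq:herm}
\sum_{i\ge0}\psi_i(\eta)\phi_i(u)=\pi^{-1/4}e^{-(\eta-2u)^2/2}.
\end{equation}
Given $\nu\ge1$, write $\psi=(\psi_i)_{i<\nu}$ and $\xi=(\xi_i)_{i<\nu}$. For
$y\in\R^\nu\setminus\{0\}$ let $N_{\ell,\nu}(y)<\nu$ be the number of zeros of
$\sum_{i<\nu}y_i\phi_i$ in $[-\ell/2,\ell/2]$. Define
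\[
V(y)=\frac1{24}\int_\R(y\cdot\psi(\eta))^4\,d\eta,\qquad W(y)=\E V(y+\ii\xi),
\qquad H_{\ell,\nu}(z)=\E\big[z^{N_{\ell,\nu}(\xi)}W(\xi);\,|\xi|\le\nu^2\big].
\]
None of these depends on $n$ or on the law of the payoffs. The notation $\tO$ hides
constants and fixed powers of $\log\sigma$.

\begin{proposition}\label{prop:edge}
Fix $K\ge1$. Let $I$ have length $\ell$, and let $\sigma$ be the value of
$\sigma(\cdot)$ at some point of $I$. Suppose that $\sigma$ is sufficiently large
and $1\le\ell\le K\log\sigma$, and put
$\nu=\lceil\max(\ell,\log\sigma)^3\rceil$. Then for $|z|\le K$
\[
Z_I(z)=Z_\ell^\infty(z)+\frac\kappa\sigma H_{\ell,\nu}(z)
+\tO(\sigma^{-2})\,Z^\infty_\ell(|z|),\qquad
H_{\ell,\nu}(z)=\tO(1)\,Z_\ell^\infty(|z|).
\]
\end{proposition}

\begin{proof}
Call a quantity \emph{tiny} if it is $O(e^{-c\nu\log\nu})$.

\emph{Step 1: reduction to $\nu$ variables.} Define $t_*\in I$ and $\tilde\sigma$
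by $s(I)=[s(t_*)-\ell/\tilde\sigma,\,s(t_*)+\ell/\tilde\sigma]$. The variable
$u=\tilde\sigma(s-s(t_*))/2$ maps $I$ onto $[-\ell/2,\ell/2]$. By \eqref{eq:geom},
$\tilde\sigma$ is the average over $s(I)$ of the function
$\sqrt n/(2\cosh(s/2))=\sigma(t)$. Hence
$\tilde\sigma=\sigma(t_*)(1+\tO(\sigma^{-2}))=\sigma+O(\ell)$. Put
\[
\eta_k=\frac{k-nx(t_*)}{\tilde\sigma},\qquad
\pi_k=\sqrt{2\pi}\,\tilde\sigma B_k(t_*)e^{\eta_k^2/2}.
\]
We retain only the indices with $|\eta_k|\le\log^2\sigma$, and call the resulting
sum $f_J$. By Lemma~\ref{lem:basic}(c) with $\Delta=\frac14\log^2\sigma$, this
changes the number of zeros in $I$ with tiny probability. For the retained indices,
Stirling's formula gives
\begin{equation}\label{eq:stirling}
\pi_k=1+\frac{1-2x(t_*)}{6\sigma}(\eta_k^3-3\eta_k)+\tO(\sigma^{-2}).
\end{equation}
Let $\zeta_i=\tilde\sigma^{-1/2}\sum_k\pi_k\psi_i(\eta_k)\beta_k$, the sum being
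over the retained indices. Its variance is $\tO(1)$, uniformly in $i\ge0$. By
\eqref{eq:herm},
\[
\sqrt{\tilde\sigma}f_J(t)=\Theta(u)\sum_{i\ge0}\zeta_i\phi_i(u),\qquad
\Theta(u)=\frac{(4\pi)^{-1/4}e^{2u^2}}{\sum_{k=0}^nB_k(t_*)e^{2u\eta_k}}.
\]
The denominator is at least $1$ by Jensen's inequality, and its logarithmic
derivative is $2n(x(t)-x(t_*))/\tilde\sigma=O(\ell)$. So $\Theta$ has $C^1$ norm at
most $e^{C\ell^2}$. On $[-\ell/2,\ell/2]$ we have
$|\phi_i|+|\phi_i'|\le C(i+\ell)\ell^i/\sqrt{i!}$, and $\ell\le\nu^{1/3}$. The
terms with $i\ge\nu$ therefore have tiny expected $C^1$ norm. By
Lemma~\ref{lem:basic}(b), writing $\zeta=(\zeta_i)_{i<\nu}$,
\begin{equation}\label{eq:tiny}
N(f;I)=N_{\ell,\nu}(\zeta)\ \text{ and }\ |\zeta|\le\nu^2
\quad\text{outside an event of tiny probability.}
\end{equation}
The second claim holds because the $\zeta_i$ are subgaussian. The proof of
Lemma~\ref{lem:basic}(b) also applies to $X$, since $(X(u),X'(u))$ has a bounded
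density. So \eqref{eq:tiny} holds with $N_\ell$ and $\xi$ in place of $N(f;I)$ and
$\zeta$.

\emph{Step 2: the density of $\zeta$.} We have $\zeta=\sum_k\beta_k\ba_k$ with
$\ba_k=\tilde\sigma^{-1/2}\pi_k\psi(\eta_k)=\tO(\sigma^{-1/2})$. For $i<\nu$, the
first two derivatives of $\psi_i$ are $\tO(1)$. Also, Cauchy's estimate applied to
$e^{u^2}$ times \eqref{eq:herm} on $|u|=\sqrt\nu$ gives
$|\psi_i(\eta)|\le e^{-\eta^2/4}$ for $|\eta|\ge\frac12\log^2\sigma$. The midpoint
rule and \eqref{eq:stirling} thus yield
\[
\sum_k\ba_k\ba_k^{\mathsf T}=\mathrm{Id}+\frac\Xi\sigma+\tO(\sigma^{-2}),\qquad
\Xi_{ij}=\frac{1-2x(t_*)}3\int_\R\psi_i\psi_j\,(\eta^3-3\eta)\,d\eta .
\]
Note that $\Xi_{ij}=0$ when $i+j$ is even. In the same way, the sum of
$\ba_k\ba_k^{\mathsf T}$ over each residue class of $k$ modulo $3$ is at least
$\frac14\mathrm{Id}$.

Let $\mathcal M(w)=\E e^{w\beta_0}$. By symmetry,
$\log\mathcal M(w)=w^2/2+\kappa w^4/24+O(|w|^6)$ near $0$. For $w\in\C^\nu$ with
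$|w|\le2\nu^2$, it follows that
\begin{equation}\label{eq:cgf}
\sum_k\log\mathcal M(\ba_k\cdot w)=\frac{w\cdot w}2
+\frac1\sigma\Big(\frac{w\cdot\Xi w}2+\kappa V(w)\Big)+\tO(\sigma^{-2}).
\end{equation}
Let $y\in\R^\nu$ with $|y|\le\nu^2$. By Fourier inversion under the law tilted by
$e^{y\cdot\zeta}$, the density of $\zeta$ at $y$ is
\begin{equation}\label{eq:inv}
\varphi_\zeta(y)=(2\pi)^{-\nu}\int_{\R^\nu}e^{-(y+\ii v)\cdot y}
\prod_k\mathcal M\big(\ba_k\cdot(y+\ii v)\big)\,dv.
\end{equation}

We first bound the part $|v|>\nu$; this also shows that the integral converges
absolutely. By \eqref{eq:cgf}, the integrand has modulus at most
$2e^{-|y|^2/2}\prod_k|\chi_k(\ba_k\cdot v)|$, where $\chi_k$ is the characteristic
function of the tilted $\beta_k$. The tilts are at most $1$, so by (H) the tilted
densities are bounded by $Ce^{-cx^2}$. The same holds for the difference $Y$ of two
independent tilted copies. Hence $1-|\chi_k(h)|^2=\E(1-\cos hY)\ge c\min(h^2,1)$.

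Over the first residue class, $\sum_k\min((\ba_k\cdot v)^2,1)\ge\nu^2/4$ when
$|v|=\nu$, since then every $|\ba_k\cdot v|\le1$. By monotonicity along rays, this
holds for all $|v|\ge\nu$. The product over the other two classes has integral at
most $C^\nu$, by the Cauchy--Schwarz inequality, Plancherel's theorem and (RV). So
the part $|v|>\nu$ of \eqref{eq:inv} is at most $C^\nu e^{-c\nu^2}\varphi(y)$,
where $\varphi$ is the standard normal density on $\R^\nu$.

For $|v|\le\nu$ we insert \eqref{eq:cgf} with $w=y+\ii v$, noting that
$\frac12w\cdot w-w\cdot y=-\frac12|y|^2-\frac12|v|^2$. We expand the remaining
exponential to first order and extend the Gaussian integral to $\R^\nu$. Since
$\Xi$ has trace zero, this gives
\begin{equation}\label{eq:dens}
\varphi_\zeta(y)=\varphi(y)\Big(1+\frac{y\cdot\Xi y}{2\sigma}
+\frac\kappa\sigma W(y)+\tO(\sigma^{-2})\Big),\qquad|y|\le\nu^2 .
\end{equation}
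On this ball $W(y)$ and $y\cdot\Xi y$ are $\tO(1)$.

\emph{Step 3: conclusion.} For fixed $\ell$ and $\sigma\to\infty$, \eqref{eq:tiny}
and \eqref{eq:dens} show that $N(f;I)$ converges in law to $N_\ell$. Parts (a) and
(d) of Lemma~\ref{lem:basic} therefore give
$\E e^{\lambda N_\ell}\le e^{C_\lambda\ell}$ and
$Z_\ell^\infty(|z|)\ge\Pp(N_\ell=0)\ge e^{-C\ell}$, for every $\ell\ge1$. Use these
bounds, Lemma~\ref{lem:basic}(a) and $|z|^{N_{\ell,\nu}}\le K^\nu$. They show that
the exceptional events in \eqref{eq:tiny} contribute only a tiny multiple of
$Z_\ell^\infty(|z|)$ to any of the expectations involved.

It remains to integrate $z^{N_{\ell,\nu}(y)}$ against \eqref{eq:dens}. The map
$y_i\mapsto(-1)^iy_i$ corresponds to $u\mapsto-u$. It preserves $N_{\ell,\nu}$,
$\varphi$ and the ball, and it changes the sign of $y\cdot\Xi y$. So that term
contributes nothing, and both assertions follow.
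\end{proof}

\section{The distribution of the number of internal equilibria}\label{sec:dist}
\subsection{Asymptotics of the generating function}
We prove \eqref{eq:G} and part (a) of Theorem~\ref{thm:G}. Fix $r\ge0$ and take
$U$ and $\gamma$ as in \eqref{eq:Phi} and \eqref{eq:mix}. All estimates below are
uniform on $U$.

\emph{The stationary process.} Let $n\to\infty$ with intervals of fixed lengths
near $T/2$. By Proposition~\ref{prop:edge}, the bounds \eqref{eq:Phi} and
\eqref{eq:mix} and Proposition~\ref{prop:fac}(iv) pass to
$\Phi^\infty_\ell=\log Z_\ell^\infty$. In particular,
\[
|\Phi^\infty_{\ell+a+b}+\Phi^\infty_\ell-\Phi^\infty_{\ell+a}-\Phi^\infty_{\ell+b}|
\le Ce^{-\gamma\ell}\qquad(a,b\ge0,\ \ell\ge\ell_0).
\]
So $\lim_{\ell\to\infty}(\Phi^\infty_{\ell+a}-\Phi^\infty_\ell)$ exists. It is
additive in $a$, and at most $Ca$ in modulus by \eqref{eq:Phi}. It therefore equals
$a\lambda(z)$, with $\lambda$ analytic. Letting $b\to\infty$ and then
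$a\to\infty$, we find an analytic $\mu$ with
\begin{equation}\label{eq:stat}
\Phi_\ell^\infty=\ell\lambda+\mu+O(e^{-\gamma\ell}).
\end{equation}

\emph{Increments.} Put $K_0=\max(1,2/\gamma)$. By \eqref{eq:Phi}, we can shrink
$U$ so that $Z_\ell^\infty(|z|)\le e^{\ell/(100K_0)}|Z_\ell^\infty(z)|$ for
$\ell\ge\ell_0$. Let $h_\ell=H_{\ell,\lceil\ell^3\rceil}/Z_\ell^\infty$. For
$\log\sigma\le\ell\le10K_0\log\sigma$, Proposition~\ref{prop:edge} gives
\begin{equation}\label{eq:short}
\Phi_I=\Phi_\ell^\infty+\frac\kappa\sigma h_\ell+O(\sigma^{-3/2}),\qquad
h_\ell=\tO(\sigma^{1/10}).
\end{equation}
Let $\sigma=\sigma(t)$ be large, and let $\ell$ be an integer in
$[K_0\log\sigma,5K_0\log\sigma]$. By \eqref{eq:mix}, \eqref{eq:stat} and
\eqref{eq:short},
\begin{equation}\label{eq:inc0}
\Phi_{[0,t+1]}-\Phi_{[0,t]}=\Phi_{[t-\ell,t+1]}-\Phi_{[t-\ell,t]}+O(\sigma^{-2})
=\lambda+\frac\kappa\sigma(h_{\ell+1}-h_\ell)+O(\sigma^{-3/2}).
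\end{equation}
The left side does not depend on $\ell$. Suppose that $\kappa\ne0$. Given a large
integer $\ell$, choose $n$ and $t$ with $\sigma(t)=e^{\ell/(2K_0)}$, and compare
\eqref{eq:inc0} for $\ell$ and $\ell+1$. This shows that
$h_{\ell+2}-2h_{\ell+1}+h_\ell=O(e^{-\ell/(4K_0)})$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma=\lim_{\ell\to\infty}(h_{\ell+1}-h_\ell)
\end{equation}
exists along the integers, with error $O(e^{-\ell/(4K_0)})$. It is analytic, and
it does not depend on the law because the $h_\ell$ do not. If $\kappa=0$, we obtain
$\Gamma$ from the uniform law, shrinking $U$ if necessary. In either case,
\eqref{eq:inc0} with $\ell=\lceil2K_0\log\sigma\rceil$ gives
\begin{equation}\label{eq:inc}
\Phi_{[0,t+1]}-\Phi_{[0,t]}=\lambda+\frac{\kappa\Gamma}{\sigma(t)}
+O(\sigma(t)^{-3/2}).
\end{equation}

\emph{Summation.} Let $b=\lceil T/2+K_0\log T\rceil$. The law of $f$ is invariant
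under $t\mapsto T-t$. Apply \eqref{eq:mix} with inner interval $[T-b,b]$, and then
\eqref{eq:short} and \eqref{eq:stat}. We get
\[
\Phi_{[0,T]}=2\Phi_{[0,b]}-(2b-T)\lambda-\mu+o(1).
\]
Fix a large integer $j$ and sum \eqref{eq:inc} over the integers $j\le t<b$. In
this range $\sigma(t)\ge ct$. Since $1/\sigma$ is the derivative of
$\log\tan(t/\sqrt n)$, we have
$\sum1/\sigma(t)=\frac12\log n-\log j+O(1/j)+o(1)$. Therefore
\begin{equation}\label{eq:sum}
\Phi_{[0,T]}-T\lambda-\kappa\Gamma\log n
=2\big(\Phi_{[0,j]}-j\lambda-\kappa\Gamma\log j\big)-\mu+O(j^{-1/2})+o(1).
\end{equation}

Use one sequence $(\beta_k)$ for all $n$. By termwise convergence and
\eqref{eq:sup}, $f$ converges in probability in $C^1[0,j]$ to
$e^{-t^2}\sum_k\beta_kt^{2k}/k!$. By parts (a) and (b) of Lemma~\ref{lem:basic},
$Z_{[0,j]}$ converges uniformly on $U$. By Proposition~\ref{prop:fac}(i), so does
$\Phi_{[0,j]}$. Since $j$ is arbitrary, the left side of \eqref{eq:sum} is
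uniformly Cauchy as $n\to\infty$.

Call its limit $\log A$, and put $\Lambda=\pi\lambda/2$. Replacing $n$ by $d$
costs $o(1)$, so \eqref{eq:G} holds on $U$. The functions constructed on two
overlapping discs agree on the real axis, hence on the overlap. We let
$\mathcal U$ be the union of the discs over $r\ge0$. Part (a) follows from
\eqref{eq:stat}.\qed

\subsection{Properties of $\Lambda$ and $\Gamma$}
\begin{proof}[Proof of Theorem~\ref{thm:G}(b)]
Proposition~\ref{prop:fac}(iv) and \eqref{eq:stat} give $\Lambda'(0)>0$. The
function $\Psi(s)=\lambda(e^s)$ is analytic and convex on $\R$. It is non-constant
and bounded as $s\to-\infty$, so it is not affine. Suppose that $\Psi''(s)=0$, and
let $k\ge3$ be minimal with $\Psi^{(k)}(s)\ne0$. Under the law tilted by
$e^{sN_\ell}$, the moment generating function of
$(N_\ell-\ell\Psi'(s))/\ell^{1/k}$ converges to $\exp(\Psi^{(k)}(s)w^k/k!)$ for
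all real $w$, by \eqref{eq:stat}. The limit is then the moment generating function
of a law with mean and variance zero, yet it is not constant. This contradiction
shows that $\Psi''>0$, that is, $(r\Lambda'(r))'>0$ for $r>0$.

For integers $q,\ell\ge1$, the covariance matrix of $(X(i/q))_{0\le i\le q\ell}$
is a Toeplitz matrix. By Poisson summation, its symbol lies between two positive
constants depending only on $q$. So the signs of these variables alternate with
probability at least $e^{-C_q\ell}$. Hence $\Psi(s)\ge qs-C_q$ for $s\ge0$. As $q$
is arbitrary, $r\Lambda'(r)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}(c)]
The values of $\Lambda$, $\Gamma$ and $A$ at $1$ follow from $G_d(1)=1$. The
Kac--Rice formula gives $\E N_\ell=\sqrt2\ell/\pi$, so $\Lambda'(1)=1/\sqrt2$.

Let $\nu=\lceil\ell^3\rceil$. We have $\E W(\xi)=0$, and each moment of $W(\xi)$
grows at most polynomially in $\nu$. So \eqref{eq:tiny} for $X$ gives
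$h_\ell'(1)=\E[N_\ell W(\xi)]+o(1)$. Now $W(\xi)$ is the integral over $\eta$ of
the coefficient of $a^4$ in $\exp(a\,\xi\cdot\psi(\eta)-a^2|\psi(\eta)|^2/2)$.
This exponential is the density of the shift $X\mapsto X+ag$, where
$g=\sum_{i<\nu}\psi_i(\eta)\phi_i$. Put $\tilde g=g'/\sqrt2$. By the Kac--Rice
formula, the zeros of $X+ag$ have density
\[
\frac{\sqrt2}\pi e^{-a^2g^2/2}
\Big(1+\frac{a^2\tilde g^2}2-\frac{a^4\tilde g^4}{24}+O(a^6)\Big).
\]
Therefore
\[
\E[N_\ell W(\xi)]=\frac{\sqrt2}{24\pi}\int_{-\ell/2}^{\ell/2}\int_\R
(3g^4-6g^2\tilde g^2-\tilde g^4)\,d\eta\,du .
\]
Since $\|\psi_i\|_{L^4}\le1$, replacing $g$ by the full sum \eqref{eq:herm} changes
this by $o(1)$. Then $\tilde g=\sqrt2(\eta-2u)g$, and the inner integral equals
$(3-3-\frac34)/\sqrt{2\pi}$. So $h_\ell'(1)=-\ell/(32\pi^{3/2})+o(1)$, and
\eqref{eq:Gamma} gives the value of $\Gamma'(1)$.
\end{proof}

\subsection{The probabilities $p_m$}
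\begin{proof}[Proof of Theorem~\ref{thm:p}]
The case $m=0$ is \eqref{eq:G} at $z=0$. For $m\ge1$ we have
\[
p_m=G_d(r)r^{-m}\mathcal I,\qquad
\mathcal I=\frac1{2\pi}\int_{-\pi}^\pi
\frac{G_d(re^{\ii\theta})}{G_d(r)}e^{-\ii m\theta}\,d\theta .
\]
Put $w(r)=1+r\Lambda''(r)/\Lambda'(r)$. By Theorem~\ref{thm:G}(b), $w$ is
continuous and positive, and $r$ is comparable to $m/\sqrt d$. Since
$m/r=\sqrt d\Lambda'(r)$, it suffices to prove that
\begin{equation}\label{eq:I}
\mathcal I\sim w(r)^{-1/2}\,m^me^{-m}/m!.
\end{equation}
To prove uniformity we may pass to a subsequence along which $r\to r_*$, and $m$
is either constant or tends to infinity. In a disc about $r_*$, the function
$\log G_d-\sqrt d\Lambda$ and its derivatives are $O(\log d)$.

If $r_*=0$, it follows that, uniformly in $\theta$,
\begin{equation}\label{eq:small}
\log\frac{G_d(re^{\ii\theta})}{G_d(r)}=m(e^{\ii\theta}-1)(1+o(1)).
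\end{equation}
For constant $m$ we have $r_*=0$, and \eqref{eq:small} gives \eqref{eq:I}.

Now let $m\to\infty$. For $|\theta|\le\theta_0$, with $\theta_0$ small and fixed,
Taylor's formula gives
\[
\log\frac{G_d(re^{\ii\theta})}{G_d(r)}-\ii m\theta
=\ii\theta\epsilon_d-\frac m2(w(r)+o(1))\theta^2+O(m|\theta|^3),
\]
where $\epsilon_d=O(r\log d)=o(\sqrt m)$ is real. Substitute $\theta=y/\sqrt m$
and use dominated convergence. This range then contributes
$(1+o(1))(2\pi mw(r))^{-1/2}$ to $\mathcal I$. The range
$\theta_0\le|\theta|\le\pi$ contributes $O(e^{-cm})$. This follows from
\eqref{eq:small} if $r_*=0$, and from Proposition~\ref{prop:fac}(iii) and
compactness if $r_*>0$. Stirling's formula now gives \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In 1) we have $r=O(m/\sqrt d)$, so $r\log d\to0$. Both
$\sqrt d\,(\Lambda(r)-\Lambda(0))-m$ and $m\log(\Lambda'(r)/\Lambda'(0))$ are
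$O(m^2/\sqrt d)=o(1)$, and the claim follows from \eqref{eq:p}.

In 2) we have $r=1+o(d^{-1/6})$. So $A(r)d^{\kappa\Gamma(r)}\to1$ and
$mw(r)\sim v\sqrt d$. Taylor's formula gives
$\sqrt d\Lambda(r)-m\log r=-(m-\sqrt{d/2})^2/(2v\sqrt d)+o(1)$, and Stirling's
formula completes the proof.

In 3), all factors in \eqref{eq:p} other than $Ad^{\kappa\Gamma}$ are the same for
the two laws, and rounding $x\sqrt d$ changes $r$ by $O(d^{-1/2})$. The zeros of
$\Gamma$ are isolated because $\Gamma$ is analytic and $\Gamma'(1)\ne0$.
\end{proof}

\section{Further discussions and future research}\label{sec:disc}
\textit{Accuracy of the mean-field formula.} By assertion 2) of
Corollary~\ref{cor}, the total variation distance between $(p_m)$ and the Poisson
law \eqref{eq:MF} converges. Its limit is the distance between the centred normal
laws with variances $\sqrt2v$ and $1$. By \eqref{eq:stat},
$\sqrt2v=\lim\operatorname{Var}N_\ell/\E N_\ell$. This is the variance constant of
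the elliptic ensemble, an explicit integral which Bleher and Di \cite{BD97}
evaluated numerically as $0.5717\ldots$. With that numerical value the limiting
distance is about $0.13$, so the error in \eqref{eq:MF} does not tend to zero. The
Poisson shape does survive for $m=o(d^{1/4})$, with the constants in assertion 1).

\textit{Computation of $\Lambda$ and $\Gamma$.} We have no closed forms for
$\Lambda$, $\Gamma$ or $A$. By \eqref{eq:stat} and \eqref{eq:Gamma}, the first two
are determined by a single Gaussian process on an interval of length $\ell$, with
an error that is exponentially small in $\ell$. One computation would thus serve
all $d$ and all laws satisfying (H). We do not know whether $\Gamma(0)\ne0$, that
is, whether the power of $d$ is present in the probability of having no internal
equilibrium.

\textit{Other payoff laws.} The bound on the density enters through the small-ball
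estimates and the Edgeworth expansion, so discrete payoffs are not covered.
Symmetry allowed us to work with even functions in Section~\ref{sec:fac}. For the
asymmetric payoffs considered in \cite{DTH}, the positive and negative phases at
$z=0$ would have to be followed separately, and we leave this case open.

\begin{thebibliography}{99}
\bibitem{AN26} A. Aguirre and H. H. Nguyen. Central limit theorem for real zeros
of random Weyl polynomials with general coefficients. arXiv:2609.06754.
\bibitem{ANW24} A. Aguirre, H. H. Nguyen and J. Wang. Concentration of the number
of real roots of random polynomials. arXiv:2402.08773.
\bibitem{ANW25} A. Aguirre, H. H. Nguyen and J. Wang. Real roots of random Weyl
polynomials with general coefficients: expectation and variance. arXiv:2511.07735.
\bibitem{BDFZ} R. Basu, A. Dembo, N. Feldheim and O. Zeitouni. Exponential
concentration for zeroes of stationary Gaussian processes.
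\emph{Int. Math. Res. Not.}, 2020.
\bibitem{BD97} P. Bleher and X. Di. Correlations between zeros of a random
polynomial. \emph{J. Stat. Phys.} 88, 1997.
\bibitem{CIV03} M. Campanino, D. Ioffe and Y. Velenik. Ornstein--Zernike theory
for finite range Ising models above $T_c$. \emph{Probab. Theory Related Fields}
125, 2003.
\bibitem{CDP19} V. H. Can, M. H. Duong and V. H. Pham. Persistence probability of
a random polynomial arising from evolutionary game theory. arXiv:1804.05908.
\bibitem{CDP22} V. H. Can, M. H. Duong and V. H. Pham. On the expected number of
real roots of random polynomials arising from evolutionary game theory.
arXiv:2010.14198.
\bibitem{DM15} A. Dembo and S. Mukherjee. No zero-crossings for random polynomials
and the heat equation. \emph{Ann. Probab.} 43, 2015.
\bibitem{DTH} M. H. Duong, H. M. Tran and T. A. Han. On the distribution of the
number of internal equilibria in random evolutionary games. arXiv:1711.03848.
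\bibitem{FMN16} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali. \emph{Mod-$\phi$
Convergence: Normality Zones and Precise Deviations}. Springer, 2016.
\bibitem{GT10} C. S. Gokhale and A. Traulsen. Evolutionary games in the
multiverse. \emph{Proc. Natl. Acad. Sci. USA} 107, 2010.
\bibitem{GS01} M. Goldstein and W. Schlag. H\"older continuity of the integrated
density of states for quasi-periodic Schr\"odinger equations and averages of
shifts of subharmonic functions. \emph{Ann. of Math.} 154, 2001.
\bibitem{HTG12} T. A. Han, A. Traulsen and C. S. Gokhale. On equilibrium
properties of evolutionary multi-player games with random payoff matrices.
\emph{Theor. Popul. Biol.} 81, 2012.
\bibitem{Ha60} T. E. Harris. A lower bound for the critical probability in a
certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{MB98} S. N. Majumdar and A. J. Bray. Persistence with partial survival.
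\emph{Phys. Rev. Lett.} 81, 1998.
\bibitem{RV15} M. Rudelson and R. Vershynin. Small ball probabilities for linear
images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{SM08} G. Schehr and S. N. Majumdar. Real roots of random polynomials and
zero crossing properties of diffusion equation. \emph{J. Stat. Phys.} 132, 2008.
\end{thebibliography}
\end{document}
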